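\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\euc}{\mathrm{euc}}
\newcommand{\geo}{\mathrm{geo}}

\title{Elementary error bounds for quadratic entropy sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huntsman used Gaussian concentration of measure to bound the relative error of a sketch for the Euclidean quadratic entropy $p^Tdp$, independently of the data and the dimension. We prove the same theorem, with the same constants, from Jensen's inequality, Markov's inequality, and one integration by parts in one variable. The normalized sketch is a convex combination of identically distributed variables, so its variance and exponential moments are largest when there are only two points. The argument also gives the optimal leading constant in the exponent for small errors. For completeness, we include a direct proof of the companion bounds for spherical geodesic distance.
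\end{abstract}

\section{Introduction}\label{sec:intro}

We give a short proof from first principles of the error bound in \cite[Theorem 3.3]{huntsman} for estimating Rao's quadratic entropy \cite{rao}
\begin{equation}\label{eq:Q}
Q := p^Tdp = \sum\nolimits_{j,k} p_jp_kd_{jk}.
\end{equation}
Here $p$ is a probability vector and $d$ is the distance matrix of points $x^{(1)},\dots,x^{(n)} \in \mathbb{R}^m$. The result is restated as Theorem \ref{thm:euc} below. Our proof weights each pair of points by its share of \eqref{eq:Q}, after which convexity removes the points, the distribution, and the dimension from the problem.

\subsection{Context}

The estimators of \cite{huntsman} project the points onto $N$ Gaussian directions and average $N$ one-dimensional quadratic entropies. This avoids forming $d$, and the projections can be reused as $p$ changes. The error bounds determine how large $N$ has to be.

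\subsection{Related work}

The only earlier proof of Theorem \ref{thm:euc} that we know is the one in \cite{huntsman}. It bounds the Lipschitz constant for one direction, extends that bound to a function on $\mathbb{R}^{Nm}$, and invokes the Gaussian concentration inequality \cite[Theorem 5.6]{blm}, which is derived there from the logarithmic Sobolev inequality. The variance is treated separately, by Minkowski's inequality. This route needs the sharp form of Gaussian concentration: the short Maurey--Pisier argument \cite{pisier} would lose a factor $\pi^2/4$ in the exponent. The proof below has no Lipschitz estimate and quotes no concentration theorem. One decomposition gives the mean, the variance, and both tails.

Each of our ingredients has precedents. Bounding the exponential moments of a convex combination of dependent variables by Jensen's inequality goes back to Hoeffding \cite[\S 5]{hoeffding}. The application closest to ours is by Roosta-Khorasani and Ascher \cite[Theorem 1]{roosta}, who weight eigenvalues by their share of the trace to analyze a randomized trace estimator. For a single pair of points, our problem is that of embedding $\ell_2$ into $\ell_1$ by a Gaussian matrix, which Rojo and Nguyen \cite[\S 4]{rojo} study through the half-normal moment generating function. Likewise for a single pair, \cite[Theorem 1]{hertrich} gives a dimension-free relative variance bound for directions drawn from the sphere.

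The inequality in Lemma \ref{lem:half} is also known; see \cite{barreto} for truncated Gaussians in general. We prove it from the half-normal Stein identity (cf.\ \cite{dobler}), in the manner of Stein's method for concentration \cite{chatterjee}. Our contribution is to observe that these one-dimensional tools give the whole theorem with no loss in the constants.

On the sphere, \cite{huntsman} obtains a relative bound from a variance estimate, a moment form of Bernstein's inequality, and a lemma converting that form to a tail bound. Only the range and mean of the sketch are needed. The calculation we substitute is the standard one for $[0,1]$-valued variables \cite{hoeffding,mcdiarmid}, and we claim no novelty for it.

\subsection{Paper organization}

The tools are in \S\ref{sec:tools} and the error bounds are in \S\ref{sec:bounds}. Consequences for the number of directions are in \S\ref{sec:scaling}. Proofs are in Appendix \ref{sec:proofs}, where \S\ref{pf:half} and \S\ref{pf:euc} establish the main theorem.

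\section{Exponential moments and the half-normal law}\label{sec:tools}

Let $\bar Y$ be the mean of IID copies $Y_1,\dots,Y_N$ of a variable $Y$, and let $r,\tau>0$. Markov's inequality applied to $\exp(\pm\tau\sum_i(Y_i-\E Y))$ gives Chernoff's bound \cite{chernoff}: if $\E e^{t(Y-\E Y)} \le e^{\kappa}$ for both $t=\pm\tau$, then
\begin{equation}\label{eq:chernoff}
\Prob\left(|\bar Y-\E Y|\ge r\right) \le 2e^{N(\kappa-\tau r)}.
\end{equation}
In the Euclidean case we need the exponential moments of just one variable.

\begin{lemma}\label{lem:half}
Let $Z:=\sqrt{\pi/2}\,|g|$ with $g\sim\mathcal{N}(0,1)$. Then $\E Z=1$, $\Var(Z)=\pi/2-1$, and
\[
\E e^{t(Z-1)}\le e^{\pi t^2/4} \qquad\text{for all } t\in\mathbb{R}.
\]
\end{lemma}

\section{Error bounds for the sketches}\label{sec:bounds}

Throughout, $u,u^{(1)},\dots,u^{(N)}$ are IID $\mathcal{N}(0,I_m)$, and $\varepsilon>0$ is arbitrary. Statements about relative error presuppose $Q>0$.

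\subsection{Euclidean distance}

Let $d_{jk}=\|x^{(j)}-x^{(k)}\|$. The estimator of \cite{huntsman} is
\[
\bar Q_N^\euc := \frac1N\sum_{i=1}^N q^\euc(u^{(i)}),
\qquad
q^\euc(u) := \sqrt{\frac{\pi}{2}}\sum\nolimits_{j,k}p_jp_k\left|u^T(x^{(j)}-x^{(k)})\right|.
\]

\begin{theorem}[{Huntsman \cite[Theorem 3.3]{huntsman}}]\label{thm:euc}
For all points, all $p$, and all $N\ge1$, we have $\E\bar Q_N^\euc=Q$,
\begin{equation}\label{eq:euctail}
\Prob\left(\left|\frac{\bar Q_N^\euc}{Q}-1\right|\ge\varepsilon\right)\le 2\exp(-N\varepsilon^2/\pi),
\end{equation}
and
\begin{equation}\label{eq:eucvar}
\Var(\bar Q_N^\euc)\le\left(\frac{\pi}{2}-1\right)\frac{Q^2}{N}.
\end{equation}
\end{theorem}

The reason is that $q^\euc(u)/Q$ is an average of copies of $Z$ with weights $p_jp_kd_{jk}/Q$. The geometry determines how these copies depend on each other, but Jensen's inequality holds under any dependence. For two distinct points of positive mass, $q^\euc(u)/Q$ has exactly the law of $Z$, so the comparison loses nothing in the worst case.

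\subsection{Geodesic distance on $S^{m-1}$}

Now let the points be unit vectors, with $d_{jk}=\arccos(x^{(j)T}x^{(k)})$. Writing $s_j(u):=\mathrm{sgn}(u^Tx^{(j)})$, the estimator of \cite{huntsman} is
\[
\bar Q_N^\geo := \frac1N\sum_{i=1}^N q^\geo(u^{(i)}),
\qquad
q^\geo(u):=\frac{\pi}{2}\left(1-\Big[\sum\nolimits_j p_js_j(u)\Big]^2\right).
\]
The next statement collects Theorems 3.7, 3.8, and 3.12 and Proposition 3.9 of \cite{huntsman}.

\begin{theorem}[Huntsman]\label{thm:geo}
We have $\E\bar Q_N^\geo=Q$, and
\begin{align}
\Var(\bar Q_N^\geo) &\le \frac1N\left(\frac{\pi Q}{2}-Q^2\right)\le\frac{\pi^2}{16N}, \label{eq:geovar}\\
\Prob\left(|\bar Q_N^\geo-Q|\ge\varepsilon\right) &\le 2\exp(-8N\varepsilon^2/\pi^2), \label{eq:geoabs}\\
\Prob\left(\left|\frac{\bar Q_N^\geo}{Q}-1\right|\ge\varepsilon\right) &\le 2\exp\left(\frac{-N\varepsilon^2Q}{\pi(1+\varepsilon/3)}\right). \label{eq:georel}
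\end{align}
\end{theorem}

Two points are again the worst case. Convexity compares $2q^\geo(u)/\pi\in[0,1]$ with a Bernoulli variable of the same mean, which is its law for two equally weighted points at distance $2Q$.

\section{Scaling}\label{sec:scaling}

This section records two by-products, neither of which is needed for the theorems above.

\subsection{Fewer directions}

It is remarked in \cite{huntsman} that \eqref{eq:euctail} appears loose. With our proof, any better estimate for the exponential moments of $Z$ transfers to every data set.

\begin{proposition}\label{pro:sharp}
In the setting of Theorem \ref{thm:euc},
\begin{equation}\label{eq:sharp}
\Prob\left(\left|\frac{\bar Q_N^\euc}{Q}-1\right|\ge\varepsilon\right)
\le 2\exp\left(-N\left[\frac{\varepsilon^2}{\pi-2}-\frac32\varepsilon^3\right]\right).
\end{equation}
The coefficient $1/(\pi-2)$ cannot be increased, whatever constant replaces $3/2$.
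\end{proposition}

At $\varepsilon=1/10$ and failure probability $10^{-3}$, \eqref{eq:sharp} calls for $1048$ directions, whereas \eqref{eq:euctail} calls for $2388$.

\subsection{Amortization}

The uniform bounds of \cite[Lemmas 4.1 and 4.2]{huntsman} follow by the union bound used there, with no further concentration argument. Either estimator equals $p^T\bar dp$ almost surely, for a symmetric matrix $\bar d$ with zero diagonal that does not depend on $p$. When $p$ is uniform on a pair $\{j,k\}$, this is $\bar d_{jk}/2$, while $Q=d_{jk}/2$. Apply \eqref{eq:euctail} to each pair of distinct points. Outside an event of probability at most $2\binom n2e^{-N\varepsilon^2/\pi}$, every entry satisfies $|\bar d_{jk}-d_{jk}|\le\varepsilon d_{jk}$, and so $|\bar Q_N^\euc-Q|\le\varepsilon Q$ for all $p$ at once. In the same way, \eqref{eq:geoabs} at $\varepsilon/2$ gives $|\bar Q_N^\geo-Q|\le\varepsilon(1-\|p\|^2)$ for all $p$, outside an event of probability at most $2\binom n2e^{-2N\varepsilon^2/\pi^2}$.

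\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system (Claude).

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:half}}\label{pf:half}

\begin{proof}
The density of $Z$ is $\frac{2}{\pi}e^{-z^2/\pi}$ on $z>0$, so $M(t):=\E e^{tZ}$ is finite for all $t$ and can be differentiated under the integral. Integration by parts gives
\begin{equation}\label{eq:ode}
M'(t)=\int_0^\infty e^{tz}\,\frac{2z}{\pi}e^{-z^2/\pi}\,dz = 1+\frac{\pi}{2}\,tM(t).
\end{equation}
Hence $\E Z=M'(0)=1$ and $\E Z^2=M''(0)=\pi/2$. Also by \eqref{eq:ode}, the function $\log M(t)-t-\pi t^2/4$ has derivative $1/M(t)-1$. Since $Z>0$, this derivative is positive for $t<0$ and negative for $t>0$. The function is therefore largest at $t=0$, where it vanishes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:euc}}\label{pf:euc}

\begin{proof}
If $Q=0$, the estimator is identically zero. Otherwise, summing over pairs with $d_{jk}>0$,
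\[
Y:=\frac{q^\euc(u)}{Q}=\sum\nolimits_{j,k}w_{jk}Z_{jk},
\qquad
w_{jk}:=\frac{p_jp_kd_{jk}}{Q},
\qquad
Z_{jk}:=\sqrt{\frac{\pi}{2}}\left|u^T\frac{x^{(j)}-x^{(k)}}{d_{jk}}\right|.
\]
The weights are nonnegative and sum to $1$. Each $Z_{jk}$ has the law of $Z$, because the component of $u$ along a unit vector is $\mathcal{N}(0,1)$. Thus $\E Y=1$, which is unbiasedness, and for convex $f$ Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E f(Y)\le\sum\nolimits_{j,k}w_{jk}\,\E f(Z_{jk})=\E f(Z).
\end{equation}
With $f(y)=(y-1)^2$ and $f(y)=e^{t(y-1)}$, Lemma \ref{lem:half} yields
\[
\Var(Y)\le\frac{\pi}{2}-1,
\qquad
\E e^{t(Y-1)}\le e^{\pi t^2/4}.
\]
Now $\bar Q_N^\euc/Q$ is the mean of $N$ IID copies of $Y$. The first bound therefore gives \eqref{eq:eucvar}. The second gives \eqref{eq:euctail} by \eqref{eq:chernoff} with $r=\varepsilon$, $\tau=2\varepsilon/\pi$, and $\kappa=\varepsilon^2/\pi$.
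\end{proof}

\subsection{Proof of Theorem \ref{thm:geo}}

\begin{proof}
As in \cite{gw}, $\Prob(s_j\ne s_k)=d_{jk}/\pi$. This is clear for equal or antipodal points. Otherwise, the projection of $u$ to the plane of the two points has a uniform direction, and the signs differ on two sectors of angle $d_{jk}$ each. So $\E[s_js_k]=1-2d_{jk}/\pi$, and
\[
Y:=\frac{2}{\pi}q^\geo(u)=1-\sum\nolimits_{j,k}p_jp_ks_js_k\in[0,1]
\]
has mean $\mu:=2Q/\pi$. This is unbiasedness. Since $Y^2\le Y$, we have $\Var(Y)\le\mu(1-\mu)\le1/4$, which gives \eqref{eq:geovar}.

By convexity $e^{tY}\le 1-Y+Ye^t$, so
\[
\log\E e^{t(Y-\mu)}\le K(t):=\log(1-\mu+\mu e^t)-\mu t.
\]
Here $K(0)=K'(0)=0$ and $K''=b(1-b)\le1/4$, where $b:=\mu e^t/(1-\mu+\mu e^t)$. Hence $K(t)\le t^2/8$, and \eqref{eq:chernoff} with $r=2\varepsilon/\pi$, $\tau=4r$, and $\kappa=\tau r/2$ gives \eqref{eq:geoabs}.

Finally, $\log(1+x)\le x$ and $\ell!\ge2\cdot3^{\ell-2}$ for $\ell\ge2$ show that
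\[
K(t)\le\mu(e^t-1-t)\le\frac{\mu t^2}{2(1-|t|/3)} \qquad (|t|<3).
\]
Take $r=\varepsilon\mu$ and $\tau=\varepsilon/(1+\varepsilon/3)<3$. Then $\tau/(1-\tau/3)=\varepsilon$, so $K(\pm\tau)\le\tau r/2$. Now \eqref{eq:chernoff} gives the bound $2e^{-N\tau r/2}$, which is \eqref{eq:georel}.
\end{proof}

\subsection{Proof of Proposition \ref{pro:sharp}}

\begin{proof}
Put $L(t):=\log M(t)-t$, so that $L(0)=0$ and $L'(t)=\pi t/2+1/M(t)-1$ by \eqref{eq:ode}. For $t\ge0$, Jensen's inequality gives $1/M(t)\le e^{-t}\le 1-t+\pi t^2/4$. For $t\le0$, Lemma \ref{lem:half} gives $1/M(t)\ge 1-\log M(t)\ge 1-t-\pi t^2/4$. Integrating from $0$ to $t$ in either case,
\[
L(t)\le\frac{\pi-2}{4}\,t^2+\frac{\pi}{12}\,|t|^3.
\]
By \eqref{eq:jensen}, the same bound holds for $\log\E e^{t(Y-1)}$ with $Y=q^\euc(u)/Q$. Apply \eqref{eq:chernoff} with $r=\varepsilon$ and $\tau=2\varepsilon/(\pi-2)$. Since $2\pi/(3(\pi-2)^3)<3/2$, this proves \eqref{eq:sharp}.

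For optimality, suppose that $2\exp(-N[c\varepsilon^2-C\varepsilon^3])$ is a valid bound for all inputs. Take two distinct points of equal mass, so that $Y$ has the law of $Z$, and set $\varepsilon=y/\sqrt N$. Letting $N\to\infty$, the central limit theorem gives
\[
\Prob\left(\sqrt{\pi/2-1}\,|g|\ge y\right)\le2e^{-cy^2} \qquad\text{for all } y>0.
\]
The logarithm of the left side is asymptotic to $-y^2/(\pi-2)$ as $y\to\infty$, so $c\le1/(\pi-2)$.
\end{proof}

\end{document}
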